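\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{exa}[theorem]{Example}
\newtheorem{rmk}[theorem]{Remark}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\ran}{Ran}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title[Attainable decay rates]{Attainable decay rates for conservative systems and wind turbine tower models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine which polynomial energy decay rates can be achieved by connecting a conservative linear system to an impedance passive, possibly infinite-dimensional, controller. Our class includes skew-adjoint systems with finitely many bounded collocated inputs and outputs, and boundary control systems given by boundary triples. We prove that a rate is achievable if and only if the system has a bounded multiplier of the corresponding order. We also prove that passive controllers match the polynomial rate of any linear feedback with a bounded closed-loop semigroup, up to an arbitrarily small loss in the exponent, and that exponential stabilizability implies passive stabilizability in finite time. For a single input the criterion becomes the boundedness of an explicit matrix.

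For the non-uniform SCOLE model of a wind turbine tower under torque control, we construct a passive controller for which the energy of classical solutions is $o(t^{-r})$ for every $r<8$. No linear feedback with a bounded closed-loop semigroup achieves $O(t^{-8})$. Under force control a passive controller brings the tower to rest in finite time, provided that the force acts on every mode.
\end{abstract}

\maketitle

\section{Introduction}

A wind turbine tower is a long flexible structure with a heavy nacelle on top, and the devices that damp its vibrations usually act on the nacelle. Passive devices, such as tuned mass dampers, are attractive because they need no power supply and generate no energy. However, the inertia of the nacelle shields the high-frequency vibrations of the tower from any device attached to it. In this paper we ask how fast the energy can be made to decay by the best passive device, and whether active feedback can do better. We answer these questions for a general class of conservative systems and then compute the answers for the tower.

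Following Zhao and Weiss \cite{ZW11}, we describe the tower by the non-uniform SCOLE model
\begin{subequations}\label{eq:scole}
\begin{align}
&\rho(x)w_{tt}(x,t)=-(EI(x)w_{xx}(x,t))_{xx},\qquad 0<x<1,\ t\ge0,\\
&w(0,t)=w_x(0,t)=0,\\
&mw_{tt}(1,t)-(EIw_{xx})_x(1,t)=u_1(t),\\
&Jw_{xtt}(1,t)+EI(1)w_{xx}(1,t)=u_2(t).
\end{align}
\end{subequations}
Here $w$ is the deflection of the tower. The density $\rho$ and the flexural rigidity $EI$ are strictly positive functions in $C^4[0,1]$. The nacelle has mass $m>0$ and moment of inertia $J>0$, and it is acted on by the force $u_1$ and the torque $u_2$. We associate force control with the fore-aft plane and torque control with the side-side plane, where the torque comes from the drive train.

Static feedback from the velocities of the nacelle does not stabilize \eqref{eq:scole} exponentially \cite{LM88,Rao95}, whereas feedback from higher-order boundary derivatives can \cite{Rao95,Guo02}. Strong stability under static feedback and with a tuned mass damper was studied in \cite{ZW11,ZW17}. Fkirine and Paunonen \cite{FP25} proved that the energy of classical solutions is $o(t^{-1})$ for static feedback, for a tuned mass damper and for a hydrostatic transmission, in several cases under conditions on the parameters. Their proofs use resolvent estimates for coupled impedance passive systems, see also \cite{NPS}. Estimates of this kind bound the decay produced by a given device. They do not say what other devices could achieve.

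Our first main result, Theorem~\ref{thm:main}, characterizes the achievable rates. Let $S$ be the operator describing a conservative system whose input and output are both set to zero, and let $\alpha\ge0$. We show that some passive controller gives a closed-loop resolvent of size $O(1+|s|^\alpha)$ on the imaginary axis if and only if there is a bounded self-adjoint operator $P$ such that
\[
-\re\ip{PSx}{x}\ \ge\ \frac{\|x\|^{2+\alpha}}{(\|x\|^2+\|Sx\|^2)^{\alpha/2}},\qquad x\in D(S)\setminus\{0\}.
\]
For $\alpha>0$ this resolvent bound means that the energy of classical solutions is $o(t^{-2/\alpha})$. The inequality is of the kind used in the multiplier method \cite{Kom94}, but it requires no control of the terms involving the input and the output. We also show that if any linear feedback, with any measurements, gives a bounded semigroup and the exponent $\alpha$, then passive control gives every exponent $\beta>\alpha$. Thus the best polynomial decay exponent, taken as a supremum, is the same for passive and for active control. For $\alpha=0$ there is no loss, and Theorem~\ref{thm:finite} provides a passive controller under which all solutions vanish after a fixed time.

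Our second main result, Theorem~\ref{thm:scalar}, concerns systems with one input. It shows that the criterion holds exactly when the uncontrolled system has an orthonormal basis of modes with distinct frequencies $\omega_n$ and nonzero output coefficients $c_n$, and the matrix
\[
\left(\frac{c_k}{(1+\omega_n^2)^{\alpha/2}\,c_n\,(\omega_n-\omega_k)}\right)_{n\ne k}
\]
is bounded on $\ell^2$. No gap condition, admissibility or exact controllability is assumed.

Our third main result settles the question for \eqref{eq:scole}. For torque control, Theorem~\ref{thm:torque} gives a passive controller with energy decay $o(t^{-r})$ of classical solutions for all $r<8$. It also shows that no linear feedback with a bounded closed-loop semigroup reaches $O(t^{-8})$. For force control, Theorem~\ref{thm:force} gives a passive controller which stops the tower in finite time, under the necessary condition that the force acts on every mode. This is consistent with the known compactness obstructions to exponential stability. Our controllers are infinite-dimensional, and their output is required to be a function of time only along classical solutions. They are built from the exact model, and we make no claim about the robustness of the rates.

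There are several related lines of work. Decay rates under static collocated damping are treated abstractly in \cite{CPSST}. Zhou \cite{Zhou} has examined the estimates of \cite{FP25} for the uniform beam, and observer-based polynomial stabilization, including that of \eqref{eq:scole}, is developed in \cite{FP26}. The results closest to Theorem~\ref{thm:scalar} come from Fredholm backstepping \cite{CL14,GHXZ,HL26,GHMXZ}, where Cauchy matrices also play a central part. That method gives sufficient conditions for exponential stabilization by active state feedback, and \cite{GHXZ,HL26} cover systems which are not exactly controllable. Our criterion is necessary and sufficient, applies at every polynomial rate, and yields passive output feedback. Our main tools are the extension theory of dissipative operators \cite{Phi59} and unitary dilations \cite{SNF}.

Section~\ref{sec:background} sets up the abstract framework, and Section~\ref{sec:abstract} contains the general stabilization theorems. The fore-aft and side-side models are treated in Sections~\ref{sec:foreaft} and~\ref{sec:sideside}.

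\textbf{Notation.} Hilbert spaces are complex, and inner products are linear in the first argument. We write $R(\lambda,A)=(\lambda-A)^{-1}$, $\|x\|_A=(\|x\|^2+\|Ax\|^2)^{1/2}$, and $\jb{s}=(1+s^2)^{1/2}$ for $s\in\R$. The notation $S\subset A$ means that $A$ extends $S$. Dissipative and skew-symmetric operators need not be densely defined. We identify $X$ with the subspace $X\times\{0\}$ of $X\times X_c$ and denote the orthogonal projection onto it by $\Pi_X$. We write $a\lesssim b$ if $a\le Mb$ with $M$ independent of the variables under consideration, and $a\asymp b$ if $a\lesssim b\lesssim a$.

\section{Background results on abstract systems and controllers}\label{sec:background}

Let $X$ and $U$ be Hilbert spaces. To treat bounded and boundary inputs together, we describe a system with state $z$, input $u$ and output $y$ by the condition $(z(t),\dot z(t),u(t),y(t))\in\Sigma$, where $\Sigma$ is a linear subspace of $X\times X\times U\times U$.

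\begin{defn}\label{def:system}
The subspace $\Sigma$ is a \emph{conservative system} if it has the following properties.
\begin{enumerate}
\item[(i)] $\re\ip{f}{z}=\re\ip{u}{y}$ for all $(z,f,u,y)\in\Sigma$.
\item[(ii)] The set $\{(z,f):(z,f,0,0)\in\Sigma\}$ is the graph of a closed operator $S$, called the \emph{minimal operator} of $\Sigma$.
\item[(iii)] If $z,f\in X$ satisfy
\begin{equation}\label{eq:weak}
\ip{f}{x}+\ip{z}{Sx}=0,\qquad x\in D(S),
\end{equation}
then $(z,f,u,y)\in\Sigma$ for some $u,y\in U$.
\item[(iv)] For all $u,y\in U$ there are $z,f\in X$ with $(z,f,u,y)\in\Sigma$.
\end{enumerate}
\end{defn}

Polarizing (i) shows that $S$ is skew-symmetric and that every element of $\Sigma$ satisfies \eqref{eq:weak}.

\begin{exa}\label{ex:systems}
(a) Let $A$ be skew-adjoint on $X$, let $\dim U<\infty$, and let $B\in\Lin(U,X)$ be injective. The system $\dot z=Az+Bu$, $y=B^*z$ is conservative, and $S$ is the restriction of $A$ to $D(A)\cap\ker B^*$. Indeed, (i) and (ii) are clear, and (iv) holds because $B^*D(A)=U$. If \eqref{eq:weak} holds, then the functional $x\mapsto\ip{x}{f}+\ip{Ax}{z}$ on $D(A)$ vanishes when $B^*x=0$, so it equals $\ip{B^*x}{u}$ for some $u\in U$. Hence $z\in D(A)$ and $f=Az+Bu$.

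(b) Let $S$ be closed, densely defined and skew-symmetric, and put $L=-S^*$. Let $(\Gamma_1,\Gamma_2):D(L)\to U\times U$ be a surjective linear map with kernel $D(S)$ such that $\re\ip{Lz}{z}=\re\ip{\Gamma_1z}{\Gamma_2z}$, that is, a boundary triple. Then the boundary control system $\dot z=Lz$, $u=\Gamma_1z$, $y=\Gamma_2z$ is conservative. Here $U$ may be infinite-dimensional.
\end{exa}

For the rest of this section and in Section~\ref{sec:abstract}, $\Sigma$ is a conservative system with minimal operator $S$. The next definition covers static and dynamic feedback, bounded or unbounded, and puts no restriction on what is measured.

\begin{defn}\label{def:closedloop}
A \emph{closed-loop operator} for $\Sigma$ is the generator $A_e$ of a $C_0$-semigroup $\T_e$ on $X_e=X\times X_c$, where $X_c$ is a Hilbert space, with the following property. Whenever $A_e(z,z_c)=(f,f_c)$, there are $u,y\in U$ such that $(z,f,u,y)\in\Sigma$.
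\end{defn}

By \eqref{eq:weak}, every closed-loop operator satisfies
\begin{equation}\label{eq:adjoint}
-S\subset A_e^*.
\end{equation}

\begin{defn}\label{def:passive}
A \emph{passive controller} is a subspace $\Sigma_c\subset X_c\times X_c\times U\times U$ which is maximal among the subspaces satisfying
\begin{equation}\label{eq:passive}
\re\ip{f_c}{z_c}\le\re\ip{u_c}{y_c},\qquad (z_c,f_c,u_c,y_c)\in\Sigma_c.
\end{equation}
Its \emph{interconnection} with $\Sigma$ is the set of pairs $((z,z_c),(f,f_c))$ such that $(z,f,u,y)\in\Sigma$ and $(z_c,f_c,y,-u)\in\Sigma_c$ for some $u,y\in U$. If this set is the graph of a semigroup generator $A_e$, we say that $\Sigma_c$ \emph{produces} $A_e$.
\end{defn}

This is the usual power-preserving interconnection $u_c=y$, $u=-y_c$. The impedance passive linear systems of \cite{FP25} are passive controllers in this sense. The following lemma turns controller design into an extension problem.

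\begin{lemma}\label{lem:controller}
An operator $A_e$ on $X\times X_c$ is produced by a passive controller if and only if it generates a contraction semigroup and $S\subset A_e$.
\end{lemma}

\begin{proof}
Every interconnection is dissipative and contains the graph of $S$, which gives necessity. For the converse, let $v=(z,z_c)\in D(A_e)$, $A_ev=(f,f_c)$ and $x\in D(S)$. For all $\mu\in\C$ we have
\[
0\ge\re\ip{A_e(v+\mu x)}{v+\mu x}=\re\ip{A_ev}{v}+\re\bigl[\bar\mu(\ip{f}{x}+\ip{z}{Sx})\bigr].
\]
Thus \eqref{eq:weak} holds, and $(z,f,u,y)\in\Sigma$ for some $u,y$. Let $\Sigma_c$ be the subspace of all $(z_c,f_c,y,-u)$ that arise in this way. It satisfies \eqref{eq:passive} because $A_e$ is dissipative.

Let $\Sigma_c'\supset\Sigma_c$ be any subspace satisfying \eqref{eq:passive}. Its interconnection with $\Sigma$ is dissipative and contains the graph of $A_e$. Since $1-A_e$ is surjective, the two coincide. By Definition~\ref{def:system}(iv), every element of $\Sigma_c'$ takes part in the interconnection and therefore belongs to $\Sigma_c$. Hence $\Sigma_c$ is maximal and produces $A_e$.
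\end{proof}

\begin{rmk}
In Example~\ref{ex:systems}(a), which includes \eqref{eq:scole}, the state and input of this controller determine its state derivative and output. Indeed, $z_c=0$ and $y=0$ imply $z\in D(S)$, so that $f_c=0$ and $u=0$. The map $(z_c,u_c)\mapsto(f_c,-y_c)$ is then a maximal dissipative operator, as in the characterization of impedance passive system nodes in \cite{Sta02}.
\end{rmk}

We use two standard facts from \cite[Ch.~I and III]{SNF}. First, if $W$ is a contraction with $\ker(1+W)=\{0\}$, then also $\ker(1+W^*)=\{0\}$, and $(W-1)(W+1)^{-1}$ generates a contraction semigroup. Second, if $G$ generates a contraction semigroup on $Z$, then there is a skew-adjoint operator $A$ on a Hilbert space containing $Z$ such that $R(\lambda,G)=\Pi_ZR(\lambda,A)|_Z$ for $\re\lambda>0$. We call $A$ a \emph{dilation} of $G$. The next lemma is classical, but we prove it because our domains need not be dense.

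\begin{lemma}\label{lem:extension}
Let $S_0$ be a closed dissipative operator on a Hilbert space $Z$. Write $h\in Z$ as $h=(1-S_0)x+d$ with $x\in D(S_0)$ and $d\perp\ran(1-S_0)$, and set $Wh=(1+S_0)x$.
\begin{enumerate}
\item[\textup{(a)}] The operator $W$ is a contraction with $\ker(1+W)=\{0\}$, and $S_0$ extends to the generator of a contraction semigroup on $Z$.
\item[\textup{(b)}] If $S_0$ is skew-symmetric, then it extends to a skew-adjoint operator on a Hilbert space containing $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
The operator $1-S_0$ is injective with closed range, and $\|Wh\|^2\le\|h\|^2-\|d\|^2$. If $Wh=-h$, then $d=0$ and $2x=(1+W)h=0$. Clearly $G=(W-1)(W+1)^{-1}$ extends $S_0$, which proves (a).

For (b), let $A$ be a dilation of $G$, let $x\in D(S_0)$, and put $v=R(1,A)(1-S_0)x$. Then $\Pi_Zv=x$ and $\|v\|^2=\re\ip{(1-S_0)x}{v}=\|x\|^2$. Hence $v=x$ and $Ax=S_0x$.
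\end{proof}

For $\alpha\ge0$ we call an operator $G$ \emph{$\alpha$-stable} if it generates a bounded $C_0$-semigroup, has no spectrum on $i\R$, and satisfies $\|R(is,G)\|\lesssim\jb{s}^\alpha$ for $s\in\R$. This property passes to $G^*$. Its meaning is given by the Gearhart--Pr\"uss theorem \cite{Pru84} and by \cite[Thm.~1.1]{BD08} and \cite[Thm.~2.4]{BT10}.

\begin{theorem}\label{thm:BT}
Let $G$ generate a bounded $C_0$-semigroup $\T$ on a Hilbert space. Then $G$ is $0$-stable if and only if $\T$ is exponentially stable. For $\alpha>0$, it is $\alpha$-stable if and only if $\|\T(t)x\|=O(t^{-1/\alpha})$ for all $x\in D(G)$. In that case $\|\T(t)x\|=o(t^{-1/\alpha})$ for $x\in D(G)$, and $\T(t)x\to0$ for all $x$.
\end{theorem}

Finally, we record two elementary estimates. Let $G$ generate a semigroup bounded by $M$, and let $\xi>0$. Plancherel's theorem gives
\begin{equation}\label{eq:plancherel}
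\xi\int_\R\|R(\xi+is,G)x\|^2\,ds\le\pi M^2\|x\|^2.
\end{equation}
If $\xi\|R(is,G)\|\le1/3$, then $R(\xi+is,G)=(1+\xi R(is,G))^{-1}R(is,G)$, and so
\begin{equation}\label{eq:compare}
\tfrac34\|R(is,G)x\|\le\|R(\xi+is,G)x\|\le\tfrac32\|R(is,G)x\|.
\end{equation}

\section{Passive stabilization of abstract conservative systems}\label{sec:abstract}

\subsection{Polynomial stabilization}

We begin with the notion that governs the achievable rates.

\begin{defn}
A self-adjoint operator $P\in\Lin(X)$ is a \emph{multiplier of order} $\alpha\ge0$ for $S$ if
\begin{equation}\label{eq:multiplier}
q(x):=-2\re\ip{PSx}{x}\gtrsim\|x\|^{2+\alpha}\|x\|_S^{-\alpha},\qquad x\in D(S)\setminus\{0\}.
\end{equation}
\end{defn}

\begin{theorem}\label{thm:main}
Let $\Sigma$ be a conservative system with minimal operator $S$, and let $\alpha\ge0$. The following are equivalent.
\begin{enumerate}
\item[\textup{(a)}] Some passive controller produces an $\alpha$-stable closed-loop operator.
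\item[\textup{(b)}] The operator $S$ has a multiplier of order $\alpha$.
\end{enumerate}
Moreover, suppose that $\Sigma$ has an $\alpha$-stable closed-loop operator, not necessarily produced by a passive controller. Then \textup{(a)} and \textup{(b)} hold with $\alpha$ replaced by any $\beta>\alpha$. They hold with $\beta=\alpha$ if $\alpha=0$ or if the closed-loop semigroup is similar to a contraction semigroup.
\end{theorem}

Two lemmas will allow us to extract a multiplier from a stable closed loop.

\begin{lemma}\label{lem:square}
Let $\beta\ge0$, $0<\eps\le1$ and $\gamma(s)=\eps\jb{s}^{-\beta}$. With constants depending only on $\beta$,
\begin{equation}\label{eq:kernel}
\int_\R\frac{\gamma(s)\,ds}{\gamma(s)^2+(s-\mu)^2}\asymp1,\qquad\mu\in\R,
\end{equation}
and for every skew-adjoint operator $A$,
\begin{equation}\label{eq:square}
\int_\R\gamma(s)\|R(\gamma(s)+is,A)x\|^2\,ds\asymp\|x\|^2.
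\end{equation}
The upper bound in \eqref{eq:square} also holds for generators of contraction semigroups.
\end{lemma}

\begin{proof}
If $|s-\mu|\le1$, then $2^{-\beta}\le\gamma(s)/\gamma(\mu)\le2^\beta$. This part of the integral in \eqref{eq:kernel} is therefore comparable to $2\arctan(1/\gamma(\mu))\in[\pi/2,\pi]$. The remaining part is at most $2$. The other claims follow from the spectral theorem and by passing to a dilation.
\end{proof}

\begin{lemma}\label{lem:extract}
Let $G$ be a $\beta$-stable operator on $X\times X_c$ which extends $S$ or $-S$, and assume that
\begin{equation}\label{eq:L2}
\int_\R\jb{s}^{-\beta}\|R(is,G)x\|^2\,ds\lesssim\|x\|^2,\qquad x\in X.
\end{equation}
Then $S$ has a multiplier of order $\beta$.
\end{lemma}

\begin{proof}
Since $P$ is a multiplier for $S$ exactly when $-P$ is one for $-S$, we may assume that $S\subset G$. By Lemma~\ref{lem:extension}, $S$ has a skew-adjoint extension $A$ on a space $Y\supset X$. Put $\gamma(s)=\eps\jb{s}^{-\beta}$ and $\lambda(s)=\gamma(s)+is$, with $\eps$ so small that $\gamma(s)\|R(is,G)\|\le1/3$. Define $\Psi:X\to L^2(\R;Y)$ by
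\[
(\Psi x)(s)=\gamma(s)^{1/2}R(\lambda(s),A)x-\gamma(s)^{1/2}\Pi_XR(\lambda(s),G)x.
\]
By \eqref{eq:square}, the $L^2$-norm of the first term is comparable to $\|x\|$, uniformly in $\eps$. By \eqref{eq:compare} and \eqref{eq:L2}, that of the second is $O(\eps^{1/2})\|x\|$. We may thus fix $\eps$ so that $\|\Psi x\|\asymp\|x\|$.

For $x\in D(S)$ both resolvents map $(\lambda(s)-S)x$ to $x$. Hence $(\Psi Sx)(s)=\lambda(s)(\Psi x)(s)$. With $P=-\Psi^*\Psi$ and $d\nu=\|(\Psi x)(s)\|^2ds$ we obtain
\[
q(x)=2\eps\int\jb{s}^{-\beta}d\nu,\qquad\int d\nu\asymp\|x\|^2,\qquad\int\jb{s}^2d\nu\lesssim\|x\|_S^2.
\]
The claim now follows from H\"older's inequality in the form
\begin{equation}\label{eq:holder}
\Bigl(\int d\nu\Bigr)^{1+\beta/2}\le\Bigl(\int\jb{s}^{-\beta}d\nu\Bigr)\Bigl(\int\jb{s}^2d\nu\Bigr)^{\beta/2}.
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A_e$ be an $\alpha$-stable closed-loop operator and put $G=A_e^*$. Then $G$ is $\alpha$-stable and extends $-S$ by \eqref{eq:adjoint}. We check \eqref{eq:L2} in the three cases listed in the theorem. If $\beta=\alpha=0$, it follows from exponential stability and Plancherel's theorem. If $\beta=\alpha$ and $\T_e$ is similar to a contraction semigroup, then so is $\T_e^*$, and \eqref{eq:L2} follows from \eqref{eq:compare} and Lemma~\ref{lem:square}. If $\beta>\alpha$, then \eqref{eq:plancherel} and \eqref{eq:compare} with $\xi$ a small multiple of $2^{-j\alpha}$ give
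\[
\int_{\jb{s}\le2^j}\|R(is,G)x\|^2\,ds\lesssim2^{j\alpha}\|x\|^2,\qquad j\ge1,
\]
and \eqref{eq:L2} follows because $\sum_j2^{j(\alpha-\beta)}<\infty$. In each case Lemma~\ref{lem:extract} yields a multiplier of order $\beta$. In particular, (a) implies (b).

It remains to prove that (b) implies (a). We split the energy into two parts, one of which loses energy under $S$ at exactly the rate at which the other gains it. We then connect the two parts in cascade.

\emph{Construction of the controller.} Rescale the multiplier so that $\|P\|\le1/4$. Let $X_\pm$ be the space $X$ with the equivalent inner product $\ip{x}{x'}_\pm=\ip{(\frac12\pm P)x}{x'}$, and let $S_\pm=\pm S$. Then $2\re\ip{S_\pm x}{x}_\pm=-q(x)$, so $S_\pm$ is dissipative on $X_\pm$ and
\[
\|(1-S_\pm)x\|_\pm^2=\|(1+S_\pm)x\|_\pm^2+2q(x),\qquad x\in D(S).
\]
As $q$ is a nonnegative quadratic form, there are a Hilbert space $Y$ and a linear map $F:D(S)\to Y$ with $\|Fx\|^2=2q(x)$. Decompose $h\in X_\pm$ as $h=(1-S_\pm)x+d$, with $d$ orthogonal to $\ran(1-S_\pm)$ in $X_\pm$, and set
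\[
W_\pm h=(1+S_\pm)x,\qquad C_\pm h=Fx.
\]
Then
\begin{equation}\label{eq:balance}
\|h\|_\pm^2=\|W_\pm h\|_\pm^2+\|C_\pm h\|^2+\|d\|_\pm^2.
\end{equation}
Thus $V_\pm=(W_\pm,C_\pm)^T:X_\pm\to X_\pm\times Y$ is a partial isometry with initial space $\ran(1-S_\pm)$. On $X_e=X_+\times X_-$ define
\[
W=\begin{pmatrix}W_+&0\\C_-^*C_+&W_-^*\end{pmatrix},\qquad\text{so that}\quad W(h_+,h_-)=\bigl(W_+h_+,\,V_-^*(h_-,C_+h_+)\bigr),
\]
where the adjoints are taken with respect to $X_-$. The second formula and \eqref{eq:balance} show that $W$ is a contraction. The triangular form and Lemma~\ref{lem:extension}(a) give $\ker(1+W)=\{0\}$. Hence $A_e=(W-1)(W+1)^{-1}$ generates a contraction semigroup.

The map $\iota x=(x,x)$ is an isometry from $X$ into $X_e$. For $x\in D(S)$ we have
\[
V_+(1-S)x=((1+S)x,Fx),\qquad V_-(1+S)x=((1-S)x,Fx).
\]
Since $V_-^*V_-$ is the identity on $\ran(1+S)$, it follows that $W\iota(1-S)x=\iota(1+S)x$. Equivalently, $\iota x\in D(A_e)$ and $A_e\iota x=\iota Sx$. We identify $X$ with $\iota X$ and take $X_c=(\iota X)^\perp$. By Lemma~\ref{lem:controller}, $A_e$ is produced by a passive controller. Note that this controller depends on $P$ but not on $\alpha$.

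\emph{The resolvent estimate.} Let $s\in\R$ and $\zeta=(1+is)/(1-is)$. Take $h=(1-S_\pm)x+d$ as above with $\|h\|_\pm=1$, and put $\delta=\|(\zeta-W_\pm)h\|_\pm$. By \eqref{eq:balance},
\begin{equation}\label{eq:defect}
\|C_\pm h\|^2+\|d\|_\pm^2=2q(x)+\|d\|_\pm^2=1-\|W_\pm h\|_\pm^2\le2\delta.
\end{equation}
We claim that $\delta\gtrsim\jb{s}^{-2-\alpha}$. We may assume that $\delta\le\frac1{50}\jb{s}^{-2}$, so that $\|d\|_\pm\le\frac15\jb{s}^{-1}$. The identity
\[
(\zeta-W_\pm)h=\zeta d+\frac{2}{1-is}(is-S_\pm)x
\]
then gives $\|(is-S_\pm)x\|_\pm\le1/5$. Since $(1-is)x=h-d-(is-S_\pm)x$, we get $\|x\|\ge\|x\|_\pm\ge\frac35\jb{s}^{-1}$. Also
\[
\|x\|_S=\|(1-S_\pm)x\|\le2\|(1-S_\pm)x\|_\pm\le2.
\]
Now \eqref{eq:defect} and \eqref{eq:multiplier} yield $\delta\ge q(x)\gtrsim\jb{s}^{-2-\alpha}$, as claimed.

A spectral point of a contraction on the unit circle is an approximate eigenvalue. Therefore $\zeta-W_\pm$ is invertible, and by \eqref{eq:defect},
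\[
\|C_\pm(\zeta-W_\pm)^{-1}\|^2\le2\|(\zeta-W_\pm)^{-1}\|\lesssim\jb{s}^{2+\alpha}.
\]
The same holds for $\bar\zeta$, which corresponds to $-s$. Hence $\zeta-W$ is invertible. The off-diagonal entry of its inverse is $[C_-(\bar\zeta-W_-)^{-1}]^*C_+(\zeta-W_+)^{-1}$, and so $\|(\zeta-W)^{-1}\|\lesssim\jb{s}^{2+\alpha}$. Finally, $(is-A_e)(W+1)=(1-is)(\zeta-W)$ implies
\[
R(is,A_e)=\frac{2}{(1-is)^2}(\zeta-W)^{-1}-\frac{1}{1-is}.
\]
Thus $\|R(is,A_e)\|\lesssim\jb{s}^\alpha$, which proves (a).
\end{proof}

We do not know whether $\beta=\alpha$ is always allowed in the last part of Theorem~\ref{thm:main}. For the tower models below there is no loss.

\subsection{Exponential and finite-time stabilization}

When $\alpha=0$, a different controller gives more than exponential decay.

\begin{theorem}\label{thm:finite}
For a conservative system $\Sigma$ with minimal operator $S$ the following are equivalent.
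\begin{enumerate}
\item[\textup{(a)}] Some closed-loop operator generates an exponentially stable semigroup.
\item[\textup{(b)}] There are $\theta>0$ and $P\in\Lin(X)$ with $0\le P\le\theta I$ such that $-2\re\ip{PSx}{x}\ge\|x\|^2$ for all $x\in D(S)$.
\item[\textup{(c)}] Some passive controller produces a closed-loop operator whose semigroup satisfies $\T_e(t_0)=0$ for some $t_0>0$.
\end{enumerate}
If \textup{(b)} holds, then one can take $t_0=70\theta$ in \textup{(c)}.
\end{theorem}

\begin{proof}
Clearly (c) implies (a). If (a) holds, Theorem~\ref{thm:main} gives a multiplier of order $0$. Rescaling it and adding a multiple of $I$ gives (b). We now assume (b) and embed $S$ into the generator of a shift on a finite interval.

The operators $Q_+=\theta I+P$ and $Q_-=2\theta I-P$ lie between $\theta I$ and $2\theta I$, and $\pm S+(4\theta)^{-1}$ is dissipative for the inner product $\ip{Q_\pm\cdot}{\cdot}$. By Lemma~\ref{lem:extension}(a), $\pm S$ extends to the generator of a semigroup $\T_\pm$ on $X$ with $\|\T_\pm(t)\|\le\sqrt2e^{-t/(4\theta)}$. For $\tau=8\theta$ we have $\|\T_\pm(\tau)\|\le1/5$. As in Russell's derivation of controllability from stabilizability \cite{Rus78}, define for $0\le t\le\tau$
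\begin{align*}
K_+(t)&=(I-\T_+(\tau)\T_-(\tau))^{-1}\bigl(\T_+(t)-\T_+(\tau)\T_-(\tau-t)\bigr),\\
K_-(t)&=(I-\T_-(\tau)\T_+(\tau))^{-1}\bigl(\T_-(\tau-t)-\T_-(\tau)\T_+(t)\bigr).
\end{align*}
Then $\|K_\pm(t)\|^2\le25/8$, and for $x\in D(S)$,
\begin{equation}\label{eq:K}
K_-(0)=K_+(\tau)=0,\qquad K_-(\tau)=K_+(0)=I,\qquad\frac{d}{dt}K_\pm(t)x=K_\pm(t)Sx.
\end{equation}
For self-adjoint $Q\in\Lin(X)$ define the weak integral
\[
\Lambda(Q)=\int_0^\tau\bigl(K_-(t)^*QK_-(t)+K_+(t)^*QK_+(t)\bigr)\,dt.
\]
The map $\Lambda$ preserves positivity and has norm at most $50\theta$. By \eqref{eq:K},
\[
2\re\ip{\Lambda(Q)Sx}{x}=\ip{Qx}{x}-\ip{Qx}{x}=0,\qquad x\in D(S).
\]
Put $\sigma=54\theta$. The map $Q\mapsto I-\Lambda(Q)/\sigma$ is a strict contraction of $\{Q:0\le Q\le I\}$ into itself. Its fixed point satisfies
\begin{equation}\label{eq:Q}
Q+\Lambda(Q)/\sigma=I,\qquad Q\ge\tfrac{2}{27}I.
\end{equation}
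Consequently $S$ is skew-symmetric for the equivalent inner product $\ip{Q\cdot}{\cdot}$. By Lemma~\ref{lem:extension}(b), it extends to the generator of a unitary group $\mathbb U$ on a Hilbert space $Y$ containing $(X,\ip{Q\cdot}{\cdot})$.

Let $t_0=\sigma+2\tau=70\theta$ and define $\iota:X\to X_e:=L^2(0,t_0;Y)$ by
\[
(\iota x)(t)=\sigma^{-1/2}
\begin{cases}
K_-(t)x,&0\le t\le\tau,\\
\mathbb U(t-\tau)x,&\tau\le t\le\tau+\sigma,\\
\mathbb U(\sigma)K_+(t-\tau-\sigma)x,&\tau+\sigma\le t\le t_0.
\end{cases}
\]
By \eqref{eq:Q}, $\iota$ is an isometry for the original norm of $X$. If $x\in D(S)$, then \eqref{eq:K} shows that $\iota x\in H^1(0,t_0;Y)$, $(\iota x)(t_0)=0$ and $(\iota x)'=\iota Sx$. After identifying $X$ with $\iota X$, the generator of the left shift semigroup on $X_e$ therefore extends $S$. This semigroup is contractive and vanishes at time $t_0$, so (c) follows from Lemma~\ref{lem:controller}.
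\end{proof}

\subsection{Systems with a single input}

We now assume that $S$ is the restriction of a skew-adjoint operator $A$ on $X$ to $\ker C$, where $C\in\Lin(D(A),\C)$. This covers both parts of Example~\ref{ex:systems} when $U=\C$. In (a) we take $C=B^*$, and in (b) we take $A=L|_{\ker\Gamma_1}$ and $C=\Gamma_2$.

\begin{theorem}\label{thm:scalar}
Let $S=A|_{\ker C}$ be as above and let $\alpha\ge0$. Some passive controller produces an $\alpha$-stable closed-loop operator if and only if both of the following hold.
\begin{enumerate}
\item[\textup{(i)}] The space $X$ has an orthonormal basis $(e_n)$ with $Ae_n=i\omega_ne_n$, where the $\omega_n$ are distinct and $c_n:=Ce_n\ne0$ for all $n$.
\item[\textup{(ii)}] The matrix $H$ with zero diagonal and entries
\[
H_{nk}=\frac{c_k}{\jb{\omega_n}^\alpha c_n(\omega_n-\omega_k)},\qquad n\ne k,
\]
defines a bounded operator on $\ell^2$.
\end{enumerate}
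\end{theorem}

For $\alpha=0$ and constant $c_n$, the operator $iH$ is Galapon's time operator \cite{Gal02}, and \eqref{eq:commutator} below is a weighted form of its commutation relation.

\begin{proof}
Assume (i) and (ii), and identify $X$ with $\ell^2$. If $x\in D(S)$, then $\sum_kc_kx_k=0$. Writing $\omega_k=\omega_n-(\omega_n-\omega_k)$ we obtain
\begin{equation}\label{eq:commutator}
(HSx)_n=i\omega_n(Hx)_n+i\jb{\omega_n}^{-\alpha}x_n.
\end{equation}
Hence $\ip{iHSx}{x}+\ip{iHx}{Sx}=-\sum_n\jb{\omega_n}^{-\alpha}|x_n|^2$. For $P=\frac12(iH+(iH)^*)$ this gives $q(x)=\sum_n\jb{\omega_n}^{-\alpha}|x_n|^2$. By \eqref{eq:holder}, $P$ is a multiplier of order $\alpha$, and Theorem~\ref{thm:main} applies.

Conversely, let $A_e\supset S$ be an $\alpha$-stable generator of a contraction semigroup. Choose $\eps\in(0,1]$ so that $\gamma(s)=\eps\jb{s}^{-\alpha}$ satisfies $\gamma(s)\|R(is,A_e)\|\le1/3$. Then
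\[
\|(is-S)x\|\ge3\gamma(s)\|x\|,\qquad x\in D(S).
\]
The spectral subspace of $-iA$ for $[s-2\gamma(s),s+2\gamma(s)]$ thus meets $\ker C$ only in $0$, and so has dimension at most one. As $s$ is arbitrary, (i) follows. Writing $\gamma_n=\gamma(\omega_n)$, we also get $|\omega_n-\omega_k|>2\gamma_n$ for $k\ne n$. The intervals $(\omega_n-\gamma_n,\omega_n+\gamma_n)$ are therefore disjoint. Restricting the integral in \eqref{eq:kernel} to them gives
\begin{equation}\label{eq:discrete}
\sum_n\frac{\gamma_n^2}{\gamma_n^2+(\omega_n-\mu)^2}\lesssim1,\qquad\mu\in\R.
\end{equation}
Let $\lambda_n=\gamma_n+i\omega_n$. By \eqref{eq:discrete} and the spectral theorem, applied to $A$ and to a dilation of $A_e$,
\begin{equation}\label{eq:bessel}
\sum_n\gamma_n^2\bigl(\|R(\lambda_n,A)x\|^2+\|R(\lambda_n,A_e)x\|^2\bigr)\lesssim\|x\|^2,\qquad x\in X.
\end{equation}

Given $x\in X$, put $a_n=\gamma_nc_n^{-1}CR(\lambda_n,A)x$. The vector $R(\lambda_n,A)(x-a_ne_n)$ lies in $\ker C=D(S)$, so it equals $R(\lambda_n,A_e)(x-a_ne_n)$. Rearranging,
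\[
a_n\bigl(e_n-\gamma_nR(\lambda_n,A_e)e_n\bigr)=\gamma_n\bigl(R(\lambda_n,A)x-R(\lambda_n,A_e)x\bigr).
\]
By \eqref{eq:compare} we have $\gamma_n\|R(\lambda_n,A_e)\|\le1/2$, and so \eqref{eq:bessel} gives $\sum_n|a_n|^2\lesssim\|x\|^2$. In other words, the matrix
\[
\Theta_{nk}=\frac{\gamma_nc_k}{c_n(\gamma_n+i(\omega_n-\omega_k))}
\]
is bounded on $\ell^2$. Now $\eps H=i(\Theta-I)+\Theta'$, where $\Theta'$ has zero diagonal and $\Theta'_{nk}=\Theta_{nk}\gamma_n/(\omega_n-\omega_k)$. Each row of $\Theta$ has $\ell^2$-norm at most $\|\Theta\|$. The Cauchy--Schwarz inequality and \eqref{eq:discrete} therefore give
\[
\|\Theta'x\|^2\le\|\Theta\|^2\sum_k|x_k|^2\sum_{n\ne k}\frac{\gamma_n^2}{(\omega_n-\omega_k)^2}\lesssim\|x\|^2.
\]
This proves (ii).
\end{proof}

\begin{rmk}
Suppose that (i) holds, that the $\omega_n$ are uniformly separated, and that $\jb{\omega_n}^{-\beta}\lesssim|c_n|\lesssim1$. Hilbert's inequality \cite{MV74} then gives (ii) with $\alpha=\beta$, while the estimates of \cite{CPSST} for static damping give $\alpha=2\beta$. If $\omega_n=n$ for $n\in\mathbb Z$ and $\alpha=0$, then by \cite{HMW} condition (ii) says that $(|c_n|^2)$ is a discrete Muckenhoupt $A_2$ weight.
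\end{rmk}

\section{Stabilization of the wind turbine tower model in the fore-aft plane}\label{sec:foreaft}

As in \cite{FP25}, the state of \eqref{eq:scole} is $z=(w,w_t,w_t(1,t),w_{xt}(1,t))$. It belongs to $X=H_l^2\times L^2(0,1)\times\C^2$, where $H_l^2=\{f\in H^2(0,1):f(0)=f'(0)=0\}$ and
\[
\|(f,g,a,b)\|^2=\int_0^1\bigl(EI|f''|^2+\rho|g|^2\bigr)\,dx+m|a|^2+J|b|^2.
\]
The energy of the tower and nacelle is $E_{\mathrm{sc}}(t)=\frac12\|z(t)\|^2$. The \emph{total energy} of a closed loop is $E_{\mathrm{sc}}(t)+\frac12\|z_c(t)\|^2$. The model reads $\dot z=Az+(0,0,u_1/m,u_2/J)$, where
\[
A(f,g,a,b)=\bigl(g,\,-\rho^{-1}(EIf'')'',\,m^{-1}(EIf'')'(1),\,-J^{-1}(EIf'')(1)\bigr)
\]
on the domain given by $f\in H^4\cap H_l^2$, $g\in H_l^2$, $a=g(1)$ and $b=g'(1)$. The operator $A$ is skew-adjoint \cite[Prop.~1.1]{GI05}, injective, and has compact resolvent.

The natural frequencies $0<\omega_1\le\omega_2\le\cdots$ and the real mode shapes $\phi_n$ solve
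\begin{equation}\label{eq:modes}
\begin{gathered}
(EI\phi'')''=\omega^2\rho\phi,\qquad\phi(0)=\phi'(0)=0,\\
(EI\phi'')'(1)=-m\omega^2\phi(1),\qquad(EI\phi'')(1)=J\omega^2\phi'(1).
\end{gathered}
\end{equation}
We take the $\phi_n$ orthonormal for the form $\int_0^1\rho|\phi|^2dx+m|\phi(1)|^2+J|\phi'(1)|^2$. With $\omega_{-n}=-\omega_n$ and $\phi_{-n}=\phi_n$, the vectors
\[
e_n=2^{-1/2}\bigl(\phi_n/(i\omega_n),\,\phi_n,\,\phi_n(1),\,\phi_n'(1)\bigr),\qquad n\in\mathbb Z\setminus\{0\},
\]
form an orthonormal basis of $X$, and $Ae_n=i\omega_ne_n$.

In this section the input is a force $u$ applied to the nacelle with lever arm $\ell\in\R$, that is,
\begin{equation}\label{eq:force}
u_1=u,\qquad u_2=\ell u,\qquad y=w_t(1,t)+\ell w_{xt}(1,t).
\end{equation}
This is a system as in Example~\ref{ex:systems}(a), and $\ell=0$ is pure force control.

\begin{theorem}\label{thm:force}
Consider \eqref{eq:scole} with the input and output \eqref{eq:force}. If
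\begin{equation}\label{eq:visible}
\phi_n(1)+\ell\phi_n'(1)\ne0\qquad\text{for all }n\ge1,
\end{equation}
then there are a passive controller and a time $t_0>0$ such that the total energy of every closed-loop solution is zero for $t\ge t_0$. If \eqref{eq:visible} fails, then no closed-loop semigroup is strongly stable. For a given tower, \eqref{eq:visible} fails for at most finitely many $\ell$ in any bounded interval.
\end{theorem}

For a uniform tower and $\ell=0$, condition \eqref{eq:visible} is the non-resonance condition of \cite[Thm.~3.4]{FP25}, in the corrected form given in \cite{Zhou}.

We need some information on the modes. Asymptotics of this type are known, see \cite{Guo02,GI05}. We derive the form we use, including the lower bounds.

\begin{lemma}\label{lem:modes}
The eigenvalues of \eqref{eq:modes} are simple. For all $n,k\ge1$,
\[
\omega_n\asymp n^2,\qquad|\omega_n-\omega_k|\gtrsim|n^2-k^2|,\qquad|\phi_n'(1)|\asymp n^{-2}.
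\]
Moreover, $|\phi_n(1)|\asymp n^{-1}$ for all sufficiently large $n$.
\end{lemma}

\begin{proof}
We first use a positivity argument of Leighton and Nehari \cite{LN58}. Suppose that a real solution $\phi\ne0$ of \eqref{eq:modes} has $\phi'(1)=0$. Then $\phi''(1)=0$, and uniqueness for the initial value problem allows us to assume that $\phi(1)>0$. The function
\[
v(x)=\bigl(\phi,\,-\phi',\,EI\phi'',\,-(EI\phi'')'\bigr)(1-x)
\]
solves a first-order linear system with nonnegative coefficients and nonnegative initial values. Its components are therefore nondecreasing, which gives the contradiction $\phi(0)\ge\phi(1)>0$. Hence $\phi'(1)\ne0$ for every real eigenfunction, and it follows that the eigenvalues are simple.

Next put $\nu=\omega^{1/2}$, $\chi(x)=\int_0^x(\rho/EI)^{1/4}$ and $h=\chi(1)$. The Liouville substitution $\phi=\rho^{-3/8}(EI)^{-1/8}\,\psi\circ\chi$ satisfies $\int_0^1\rho|\phi|^2dx=\int_0^h|\psi|^2d\chi$. It transforms the differential equation into
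\[
\psi''''+p_2\psi''+p_1\psi'+p_0\psi=\nu^4\psi
\]
with continuous coefficients independent of $\nu$. By Birkhoff's asymptotic theorem \cite[Ch.~II, \S4]{Nai67}, for large $\nu$ every solution has a coefficient vector $d\in\C^4$ such that
\[
\psi^{(j)}(\chi)=\frac{d^j}{d\chi^j}\Bigl(d_1\cos\nu\chi+d_2\sin\nu\chi+d_3e^{-\nu\chi}+d_4e^{-\nu(h-\chi)}\Bigr)+O(\nu^{j-1}|d|)
\]
uniformly on $[0,h]$, for $0\le j\le3$. For an eigenfunction, \eqref{eq:modes} gives $\psi(0)=\psi'(0)=0$ and $\psi(h),\psi'(h)=O(|d|/\nu)$. Up to errors of size $O(|d|/\nu)$ we thus have
\[
d_1=-d_3,\qquad d_2=d_3,\qquad d_3(\sin\nu h\pm\cos\nu h)+d_4=0.
\]
For large $\nu$ it follows that $|d_3|\asymp|d|$, $\cos\nu h=O(1/\nu)$ and $|d_4|\asymp|d|$. It also follows that both $\nu^{-2}\psi''(h)$ and $\nu^{-3}\psi'''(h)$ equal $2d_4+O(|d|/\nu)$. In $L^2(0,h)$ we have
\begin{equation}\label{eq:shape}
\psi=d_3(\sin\nu\chi-\cos\nu\chi)+O(\nu^{-1/2}|d|),
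\end{equation}
so the normalization gives $|d|\asymp1$. Hence $|\phi''(1)|\asymp\nu^2$ and $|(EI\phi'')'(1)|\asymp\nu^3$. The boundary conditions now yield $|\phi(1)|\asymp\nu^{-1}$ and $|\phi'(1)|\asymp\nu^{-2}$ for large $\nu$.

Each large $\nu_n=\omega_n^{1/2}$ satisfies $\nu_nh=(j+\frac12)\pi+O(1/j)$ for some integer $j$. By \eqref{eq:shape}, two modes with the same large $j$ would be nearly proportional, contrary to orthonormality. Together with simplicity this gives $\inf_n(\nu_{n+1}-\nu_n)>0$. Therefore $\nu_n\gtrsim n$ and $|\omega_n-\omega_k|\gtrsim|n-k|(n+k)$. Finally, the min-max principle, applied to $n$ disjointly supported copies of a bump function of width $1/n$, gives $\omega_n^2\lesssim n^4$. Thus $\nu_n\asymp n$, and all the claims follow.
\end{proof}

For nonzero integers $n\ne k$ let $\delta_{nk}=1+\bigl||n|-|k|\bigr|$. Considering equal and opposite signs separately, we see from Lemma~\ref{lem:modes} that
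\begin{equation}\label{eq:gap}
|\omega_n-\omega_k|\gtrsim|n|\,\delta_{nk}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:force}]
The output coefficients are $c_n=2^{-1/2}(\phi_n(1)+\ell\phi_n'(1))$. Under \eqref{eq:visible}, Lemma~\ref{lem:modes} gives $|c_n|\asymp|n|^{-1}$. By \eqref{eq:gap}, the matrix in Theorem~\ref{thm:scalar} with $\alpha=0$ satisfies $|H_{nk}|\lesssim|k|^{-1}\delta_{nk}^{-1}$, so it is Hilbert--Schmidt. Theorems~\ref{thm:scalar} and~\ref{thm:finite} give the first claim.

If $c_n=0$, then $e_n\in D(S)$, and \eqref{eq:adjoint} gives $A_e^*e_n=-i\omega_ne_n$ for every closed-loop operator. Hence $|\ip{\T_e(t)e_n}{e_n}|=1$ for all $t\ge0$. The last claim holds because $|\phi_n(1)/\phi_n'(1)|\to\infty$.
\end{proof}

\section{Stabilization of the wind turbine tower model in the side-side plane}\label{sec:sideside}

We now consider torque control, that is,
\begin{equation}\label{eq:torque}
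u_1=0,\qquad u_2=u,\qquad y=w_{xt}(1,t).
\end{equation}
Static feedback gives $E_{\mathrm{sc}}(t)=o(t^{-1})$ for classical solutions \cite[Thm.~3.3]{FP25}. The next theorem identifies all achievable exponents, with no further conditions on the parameters. Classical solutions are those with initial state in $D(A_e)$.

\begin{theorem}\label{thm:torque}
Consider \eqref{eq:scole} with the input and output \eqref{eq:torque}.
\begin{enumerate}
\item[\textup{(a)}] There is a passive controller for which the total energy of every closed-loop solution tends to zero, and that of every classical solution is $o(t^{-r})$ for all $r<8$.
\item[\textup{(b)}] Every closed-loop operator which generates a bounded semigroup has a classical solution with $\limsup_{t\to\infty}t^8E_{\mathrm{sc}}(t)=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $c_n=2^{-1/2}\phi_n'(1)$, so $|c_n|\asymp n^{-2}$ by Lemma~\ref{lem:modes}.

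(a) Let $1/4<\alpha\le1/2$. By \eqref{eq:gap} and the inequality $|n|\le|k|\delta_{nk}$, the matrix in Theorem~\ref{thm:scalar} satisfies
\[
|H_{nk}|\lesssim\frac{|n|^{1-2\alpha}}{k^2\delta_{nk}}\le\frac{1}{|k|^{1+2\alpha}\,\delta_{nk}^{2\alpha}}.
\]
It is Hilbert--Schmidt because $4\alpha>1$. Thus for each $j\ge1$ there is a multiplier $P_j$ of order $\alpha_j=\frac14+\frac1{4j}$, and we may assume that $\|P_j\|\le2^{-j}$. The sum $P=\sum_jP_j$ is a multiplier of every order $\alpha_j$. The controller built from $P$ in the proof of Theorem~\ref{thm:main} therefore produces an operator which is $\alpha_j$-stable for all $j$. Since $2/\alpha_j\to8$, the claim follows from Theorem~\ref{thm:BT}.

(b) Let $M=\sup_t\|\T_e(t)\|<\infty$, and suppose that $E_{\mathrm{sc}}(t)=O(t^{-8})$ for all classical solutions. The uniform boundedness principle gives
\begin{equation}\label{eq:assumed}
\|\Pi_X\T_e(t)v\|\lesssim t^{-4}\|v\|_{A_e},\qquad v\in D(A_e),\ t>0.
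\end{equation}
Let $G=A_e^*$, so that $-S\subset G$. For $n\ge2$ define
\[
x_n=e_n-\frac{c_n}{c_1}e_1\in D(S),\qquad\mu_n=2M\|Sx_n\|\asymp n^2,\qquad v_n=\mu_nR(\mu_n,A_e)e_n.
\]
Then $\|v_n\|\le M$ and $\|v_n\|_{A_e}\lesssim n^2$. Since $\mu_nR(\mu_n,G)x_n=x_n-R(\mu_n,G)Sx_n$ and $\|R(\mu_n,G)\|\le M/\mu_n$, we also have $|\ip{x_n}{v_n}|\ge1/2$. For $\re\lambda>0$, \eqref{eq:assumed} gives
\[
|\ip{R(\lambda,G)e_n}{v_n}|\le\int_0^\infty\|\Pi_X\T_e(t)v_n\|\,dt\lesssim\int_0^\infty\min\{1,n^2t^{-4}\}\,dt\lesssim n^{1/2}.
\]
Pairing the identity
\[
x_n=R(\lambda,G)(\lambda+S)x_n=(\lambda+i\omega_n)R(\lambda,G)e_n-\frac{c_n}{c_1}(\lambda+i\omega_1)R(\lambda,G)e_1
\]
with $v_n$, we obtain
\begin{equation}\label{eq:tradeoff}
1\lesssim n^{1/2}|\lambda+i\omega_n|+n^{-2}|\lambda+i\omega_1|\,\|R(\lambda,G)e_1\|.
\end{equation}

Fix a small $\eps>0$, let $N$ be large, and put $\xi=\eps N^{-1/2}$. If $N\le n\le2N$ and $|s+\omega_n|\le\xi$, then \eqref{eq:tradeoff} with $\lambda=\xi+is$ shows that $\|R(\xi+is,G)e_1\|\gtrsim1$. These $N+1$ intervals of values of $s$ are disjoint. Hence the quadratic forms
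\[
\Phi_N(v)=\xi\int_{|s|\ge\omega_N-1}\|R(\xi+is,G)v\|^2\,ds
\]
satisfy $\Phi_N(e_1)\gtrsim N\xi^2=\eps^2$ for all large $N$.

On the other hand, $\Phi_N(v)\le\pi M^2\|v\|^2$ by \eqref{eq:plancherel}. For $v\in D(G)$, the identity $R(\lambda,G)v=\lambda^{-1}(v+R(\lambda,G)Gv)$ and \eqref{eq:plancherel} show that $\Phi_N(v)\to0$ as $N\to\infty$. Since $D(G)$ is dense, $\Phi_N(e_1)\to0$. This contradiction proves (b).
\end{proof}

\begin{rmk}
Part (b) applies to the hydrostatic transmission model of \cite[Sec.~4]{FP25} with zero rotor torque, and to any other linear drive train which acts on the tower only through the torque $u_2$. One includes the states of the drive train in $X_c$. Thus no linear control law for the generator load torque can give both a bounded closed-loop semigroup and $E_{\mathrm{sc}}(t)=O(t^{-8})$ for all classical solutions, whatever it measures.
\end{rmk}

\end{document}
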